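\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hx}{\mathcal{H}_{\mathcal X}}
\newcommand{\hy}{\mathcal{H}_{\mathcal Y}}
\newcommand{\hs}{\mathsf{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\nor}[1]{\Vert #1\Vert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\para}[1]{\medskip\noindent{\bf #1.}}

\title{\sffamily\bfseries The Worst-Case Rank of Trace Norm Regularization\\ in Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

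\begin{document}
\maketitle

\begin{abstract}
\noindent Trace norm regularization is used in surrogate structured prediction to obtain low-rank estimators. We ask how large the rank of the estimator can be when the surrogate tasks span $s$ dimensions, the kernels are bounded, and the regularization parameter $\lambda$ is well above the noise level $n^{-1/2}$. For targets of bounded trace norm and $\lambda=n^{-a}$, the worst-case rank is exactly $s$ if $a<2/5$, $2s$ if $2/5<a<4/9$, $3s$ if $4/9<a<6/13$, and so on. We locate every transition up to a constant factor in $\lambda$, also for misspecified models and under a capacity condition $\tr C^p\le1$ on the input covariance. For $\lambda=(\log n)^\gamma/\sqrt n$ with $\gamma>1$, the worst-case rank is $s$ if $p=1/2$, is $(1+o(1))\,s\log\log n/\log\frac1{2p-1}$ if $1/2<p<1$, and is of order $s\log n/\log\log n$ if $p=1$. The upper bounds hold in infinite dimension and need no restricted isometry or lower eigenvalue condition.
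\end{abstract}

\section{Introduction}

Surrogate methods reduce structured prediction to regression with values in a Hilbert space \citep{ciliberto2016}. The coordinates of the regression function are often close to linearly dependent. To exploit this, \citet{luise2019} penalized the surrogate least-squares problem with the trace norm. They showed that the method can be run on input and output kernel matrices alone, and they bounded its excess risk.

The purpose of the penalty is to make the estimator low-rank, and their algorithm depends on this. It stores two $n\times r$ factors, so it can represent the estimator only if $r$ is at least the rank of the estimator. Their analysis does not address this rank. The goal of this paper is to answer the following question: \emph{if the surrogate tasks span $s$ dimensions, how many dimensions does the estimator use?}

Existing theory suggests the answer $s$, as soon as $\lambda$ dominates the noise level $n^{-1/2}$. This is the case for singular value thresholding \citep{koltchinskii2011}, and nearly so under restricted isometry \citep{mcrae2024}. Moreover, the asymptotic condition for rank consistency of \citet{bach2008} holds automatically when all tasks share their inputs. We show that, uniformly over bounded kernel problems, this answer is wrong, and we find the correct one.

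\para{Contributions} We determine the worst-case rank of the estimator as a function of $\lambda$. As $\lambda$ decreases toward $n^{-1/2}$, it takes the values $s,2s,3s,\dots$, with transitions at explicit powers of $n$. The first transition is at $\lambda\asymp n^{-2/5}$. The transitions move with the eigenvalue decay of the input covariance $C$, and they disappear when $\tr C^{1/2}$ is bounded.

The upper bounds follow from a structural property of the estimator: among any $s+1$ consecutive nonzero singular values, the last is much smaller than the first. This gives a recursion that limits the number of singular values. For the lower bounds we construct multi-label problems on which the singular values follow the same recursion.

\para{Paper Organization} Sec.~\ref{sec:background} introduces the estimator and the class of problems. Sec.~\ref{sec:rank} states the results on the worst-case rank and compares them with earlier work. Sec.~\ref{sec:analysis} presents the two finite-sample theorems behind them, and Sec.~\ref{sec:conclusions} lists what remains open. The proofs are in the appendix.

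\section{Background}\label{sec:background}

\subsection{Low-Rank SELF Learning}

Let $(x_i,y_i)_{i=1}^n$, $n\ge2$, be independent samples from a distribution $\rho$ on $\mathcal X\times\mathcal Y$. Let $\phi:\mathcal X\to\hx$ and $\psi:\mathcal Y\to\hy$ be feature maps into separable Hilbert spaces. A Structure Encoding Loss Function (SELF) has the form $\ell(y,y')=\scal{\psi(y)}{V\psi(y')}$ with $V$ bounded. For such a loss one estimates $g_*(x)=\EE[\psi(y)\mid x]$ by some $\hat g$ and predicts a minimizer of $y\mapsto\scal{\psi(y)}{V\hat g(x)}$ \citep{ciliberto2016}. The estimator of \citet{luise2019} is $\hat g=\hat G\phi$, with
\begin{equation}\label{eq:estimator}
\hat G=\mathop{\rm argmin}_{G\in\hy\otimes\hx}\ \frac1n\sum_{i=1}^n\nor{G\phi(x_i)-\psi(y_i)}^2+2\lambda\nor{G}_* .
\end{equation}
The minimizer is unique \citep[Appendix E]{luise2019}. We write $\sigma_1\ge\sigma_2\ge\cdots$ for its singular values.

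Their algorithm sets $G=AB^*$, where the factors have $r$ columns, and uses the penalty $\lambda(\nor A_\hs^2+\nor B_\hs^2)$. The global minimizers of this factorized problem give $\hat G$ if and only if $r\ge\rank\hat G$.

We will use the covariance $C=\EE\,\phi(x)\otimes\phi(x)$ and the empirical operators
\[
\hat C=\frac1n\sum_{i=1}^n\phi(x_i)\otimes\phi(x_i),\qquad
\hat Z=\frac1n\sum_{i=1}^n\psi(y_i)\otimes\phi(x_i),\qquad
Z_0=\frac1n\sum_{i=1}^n g_*(x_i)\otimes\phi(x_i).
\]
We call $N=\hat Z-Z_0$ the noise operator.

\subsection{Worst-Case Rank}

Fix an integer $s\ge1$, an exponent $p\in[1/2,1]$, a radius $R\in(0,\infty]$ and a level $\delta\in(0,1/2)$.

\begin{assumption}[Related tasks]\label{asm:rank}
We have $\nor{\phi(x)}\le1$ and $\nor{\psi(y)}\le1$ for all $x,y$, and $g_*$ takes its values in a subspace of dimension at most $s$.
\end{assumption}

\begin{assumption}[Radius]\label{asm:radius}
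If $R<\infty$, then $g_*=G_*\phi$ with $\nor{G_*}_*\le R$. If $R=\infty$, nothing is required.
\end{assumption}

\begin{assumption}[Capacity]\label{asm:capacity}
We have $\tr C^p\le1$.
\end{assumption}

\noindent Asm.~\ref{asm:capacity} is a form of the usual eigenvalue decay condition \citep{caponnetto2007}. For $p=1$ it follows from Asm.~\ref{asm:rank}. Thus $p=1$ and $R<\infty$ is the setting of \citet{luise2019} with a target of rank at most $s$. We denote by $\mathcal P(s,p,R)$ the class of all problems $(\phi,\psi,\rho)$ that satisfy the three assumptions.

\begin{definition}[Worst-case rank]
We define $r_n(\lambda)$ as the smallest integer $r$ such that $\PP(\rank\hat G>r)\le\delta$ for every problem in $\mathcal P(s,p,R)$.
\end{definition}

\noindent Equivalently, $r_n(\lambda)$ is the smallest rank hyperparameter for which the factorization is exact with probability $1-\delta$ throughout the class. We study it for $\lambda\ge\lambda_0$, where
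\begin{equation}\label{eq:lambda0}
\lambda_0=10\,\tau L\sqrt{s/n},\qquad \tau=1+\sqrt{2\log(6s/\delta)},\qquad L=\lceil\log_2n\rceil .
\end{equation}
In this range $\nor N_\hs\le\lambda/10$ with high probability, so the noise alone is far too small to pass the threshold $\lambda$. Throughout we write $\beta=2p-1\in[0,1]$.

\section{The Rank of the Estimator}\label{sec:rank}

Our first result locates the values of $\lambda$ at which the worst-case rank increases. In this section $s,p,R,\delta$ are fixed, and constants may depend on them.

\begin{theorem}[Rank transitions]\label{thm:steps}
Let $p\in(1/2,1]$. Set $\theta=1$ if $R<\infty$ and $\theta=2$ if $R=\infty$. Define $a_0=0$ and
\[
a_j=\frac{2S_j}{4S_j+\theta},\qquad S_j=\beta^{-1}+\dots+\beta^{-j},\qquad j\ge1 .
\]
For every $j\ge1$ there are constants $\mathsf c_j,\mathsf c_j'>0$ such that, for all large $n$,
\[
r_n(\lambda)\le sj\quad\text{if }\lambda\ge\mathsf c_j'n^{-a_j},\qquad\qquad
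r_n(\lambda)\ge s(j+1)\quad\text{if }\lambda_0\le\lambda\le\mathsf c_jn^{-a_j}.
\]
Moreover, if $a_{j-1}<a<a_j$, then $r_n(n^{-a})=sj$ for all large $n$.
\end{theorem}

\noindent The exponents $a_j$ increase to $1/2$. The main cases are the following.
\[
\begin{array}{l|c|c}
 & a_1,a_2,a_3,\dots\ \text{ for }p=1 & a_1\ \text{ for general }p\\ \hline
R<\infty & 2/5,\ \ 4/9,\ \ 6/13,\ \dots & 2/(2p+3)\\
R=\infty & 1/3,\ \ 2/5,\ \ 3/7,\ \dots & 1/(2p+1)
\end{array}
\]
The second result describes the regime beyond all these transitions, where $\lambda$ is within a polylogarithmic factor of the noise level.

\begin{theorem}[Rank near the noise level]\label{thm:near}
Let $\lambda=(\log n)^\gamma/\sqrt n$ with $\gamma>1$ fixed. As $n\to\infty$,
\[
r_n(\lambda)=
\begin{cases}
s & \text{if }p=1/2,\\[3pt]
(1+o(1))\ s\,\dfrac{\log\log n}{\log(1/\beta)} & \text{if }1/2<p<1,\\[10pt]
\Theta\Big(s\,\dfrac{\log n}{\log\log n}\Big) & \text{if }p=1 .
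\end{cases}
\]
\end{theorem}

\noindent Both theorems are proved in Appendix~\ref{app:worst}. They identify $i^{-2}$ as the critical decay for the eigenvalues of $C$. Faster decay bounds $\tr C^{1/2}$ and excludes spurious dimensions. Under any weaker capacity condition their number is unbounded, although it grows very slowly.

The closest earlier results are the following. \citet{bach2008} considers a fixed finite-dimensional problem. He proves rank consistency for $n^{-1/2}\ll\lambda\ll1$ when a certain matrix $\Lambda$ has norm less than one. His formula gives $\Lambda=0$ when the Hessian is a Kronecker product with an identity factor, as it is in Eq.~\eqref{eq:estimator}. The extra dimensions in Thm.~\ref{thm:steps} are therefore not caused by a failure of his condition. They are a finite-sample effect, and the distributions in our lower bounds depend on $n$.

Among finite-sample results, \citet{koltchinskii2011} bound the rank of a modified estimator that uses the design distribution. \citet{lee2015} prove rank consistency under curvature and irrepresentability conditions. \citet{mcrae2024} proves the bound $1.1s$ for general linear measurements under restricted isometry, and asks what holds under weaker assumptions. The recent analysis of the factorized problem by \citet{mcraezhang2026} is also based on restricted isometry, which cannot hold in our setting because $\hat C$ may have arbitrarily small eigenvalues. Sufficient conditions for rank consistency in a different infinite-dimensional model, multiple functional linear regression, appear in \citep{functional2026}. To our knowledge, the rank of $\hat G$ had not been characterized for general bounded kernels, and the transitions in Thm.~\ref{thm:steps} are new.

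\para{Discussion} \citet{bunea2011} observed in simulations that trace norm regularization attains its best error and the correct rank at different values of $\lambda$. Thm.~\ref{thm:steps} shows that in the worst case this conflict is polynomial in $n$.

Indeed, let $p=1$ and $R<\infty$. For $\lambda\le\min(R,1/R)$, the scalar problem $\phi\equiv\sqrt{\lambda/R}$, $\psi\equiv\sqrt{\lambda R}$ has $\hat G=0$ and surrogate excess risk $\lambda R$. Hence a deterministic $\lambda\ge\lambda_0$ that guarantees rank at most $sj$ has worst-case excess risk at least of order $n^{-2j/(4j+1)}$. For $j=1$ this is $n^{-2/5}$, against the rate $n^{-1/2}$ of \citet[Thm.~3]{luise2019}.

The conflict is specific to the estimator. Following the thresholding idea of \citet{bunea2011}, let $\Pi_\lambda$ project onto the left singular vectors of $\hat Z$ whose singular values exceed $\lambda$. Then $\Pi_\lambda\hat G$ has rank at most $s$ and in-sample error at most $3\lambda R$ (Lemma~\ref{lem:norm}). Its range lies in the span of the $\psi(y_i)$, so it can still be decoded from evaluations of the loss.

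\section{Theoretical Analysis}\label{sec:analysis}

\subsection{Gaps Between Singular Values}

All our upper bounds come from one inequality.

\begin{theorem}[Spectral gaps]\label{thm:gap}
Under Asm.~\ref{asm:rank}, the following holds with probability at least $1-\delta/(2s)$. We have $\nor N_\hs\le\tau/\sqrt n$ and, for all $\lambda\ge\lambda_0$ and all $i$ with $\sigma_{i+s}>0$,
\begin{equation}\label{eq:gap}
1+\frac{\sigma_{i+s}}{\lambda}\ \le\ 2\left(\frac{\tau^2\tr\hat C^p}{n\lambda^2}\right)^{2}\Big(\frac{\sigma_i}{\lambda}\Big)^{\beta}.
\end{equation}
\end{theorem}

\noindent The event does not depend on $\lambda$, so the result covers data-driven choices of $\lambda\ge\lambda_0$. The quantity $\tr\hat C^p$ can be computed from the input kernel matrix.

The proof is in Appendix~\ref{app:gap} and has two ingredients. First, any $s+1$ left singular vectors span a direction that is orthogonal to the signal, and we test the optimality condition in that direction. Second, the part of $\hat G$ driven by the signal lies, up to a negligible error, in an input subspace of dimension $O(s\log^2n)$ that does not depend on the labels. The noise is harmless on that subspace. What remains is quadratic in the noise, and this produces the square in Eq.~\eqref{eq:gap}.

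To iterate the inequality, define for $D>0$
\begin{equation}\label{eq:recursion}
B_1=\min\Big\{\frac{2R}\lambda,\frac1{\lambda^2}\Big\},\qquad B_{l+1}=\eta B_l^\beta,\qquad \eta=2\Big(\frac{\tau^2D}{n\lambda^2}\Big)^2 .
\end{equation}

\begin{corollary}\label{cor:upper}
Let Asms.~\ref{asm:rank} and \ref{asm:radius} hold. On the event of Thm.~\ref{thm:gap}, if $\lambda\ge\lambda_0$ and $\tr\hat C^p\le D$, then $\sigma_{1+s(l-1)}\le\lambda B_l$ for all $l\ge1$. If in addition $B_{j+1}\le1$ for some $j\ge1$, then $\rank\hat G\le sj$.
\end{corollary}

\subsection{A Matching Lower Bound}

By Cor.~\ref{cor:upper}, a $k$-th group of $s$ singular values cannot appear when $B_k\le1$. The next result shows that it can appear once $B_k$ exceeds a constant depending only on $s$, $k$ and $\delta$.

\begin{theorem}[Rank inflation]\label{thm:lower}
Let $k\ge1$, $M=\lceil100sk^4/\delta\rceil$ and $\lambda\ge\lambda_0$. Define $B_l$ by Eq.~\eqref{eq:recursion} with $D=1$, and suppose that $B_k\ge M^{18k}$. Then there is a problem in $\mathcal P(s,p,R)$, with $\dim\hx\le B_1$, for which the following holds with probability at least $1-\delta$: at most $s$ singular values of $\hat Z$ exceed $\lambda/10$, and yet
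\[
\rank\hat G=sk .
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:lower}. The labels in the construction are signed orthonormal vectors and $\psi(y)=y$. By taking these vectors to be normalized rows of a Hadamard matrix, one obtains a multi-label problem whose Hamming loss is an affine function of the SELF loss $-\scal{\psi(y)}{\psi(y')}$. For $R<\infty$ the input dimension is $o(\sqrt n)$, so the effect does not require more features than samples.

Informally, the mechanism is as follows. Many irrelevant features of small variance add a small multiple of the label covariance to $\hat Z\hat Z^*$. If this covariance is anisotropic, it tilts the leading singular vector of $\hat G$ away from the true output direction. This bias is familiar from heteroskedastic PCA \citep{zhang2022}. In our setting the tilt leaves a residual on a relevant feature of larger variance. The residual exceeds $\lambda$ and activates a second direction, which is tilted in turn, and so on.

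\section{Conclusions}\label{sec:conclusions}

We determined the worst-case rank of the trace norm estimator for surrogate structured prediction, and with it the rank hyperparameter needed to represent that estimator. Only the surrogate problem enters the proofs, so the results apply to vector-valued kernel regression in general.

Three questions remain open. Our results do not cover $\lambda<\lambda_0$, and in particular the choice $\lambda\asymp n^{-1/2}$ without a logarithmic factor. In Thm.~\ref{thm:near} we have not found the leading constant for $p=1$. Finally, the proofs use that all tasks share their inputs, so the multitask setting with a separate sample for each task needs a different argument.

\appendix
\section*{\LARGE Appendix}

The appendix has four parts.
\begin{itemize}
\item Appendix~\ref{app:gap} proves Thm.~\ref{thm:gap} and Cor.~\ref{cor:upper}.
\item Appendix~\ref{app:lower} proves Thm.~\ref{thm:lower}.
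\item Appendix~\ref{app:worst} deduces Thms.~\ref{thm:steps} and \ref{thm:near}.
\item Appendix~\ref{app:aux} contains the optimality conditions and other standard facts.
\end{itemize}

Composing $G$ with the orthogonal projectors onto the spans of the $\phi(x_i)$ and of the $\psi(y_i)$ increases neither term in Eq.~\eqref{eq:estimator}. Given the sample, we may therefore replace $\hx$ by the span of the $\phi(x_i)$, and $\hy$ by any finite-dimensional subspace containing the $\psi(y_i)$ and the $g_*(x_i)$. The eigenvalues of $\hat C$ then lie in $(0,1]$. We write
\[
\hat G=\sum_{j:\,\sigma_j>0}\sigma_j\,u_j\otimes v_j,\qquad \Omega=(\hat G\hat G^*)^{1/2},\qquad W=\lambda^{-1}(\hat Z-\hat G\hat C).
\]

\section{Gaps Between Singular Values}\label{app:gap}

\begin{proof}[Proof of Thm.~\ref{thm:gap}]
Let $(c_m,f_m)$ be the eigenpairs of $\hat C$, with the $f_m$ orthonormal.

\para{STEP 1: the event} For $l\ge0$, let $P_l$ be the spectral projector of $\hat C$ for the interval $(2^{-l-1},2^{-l}]$. Let $C_\sharp=\sum_l2^{-l}P_l$. This operator commutes with $\hat C$, and $\hat C\preceq C_\sharp\preceq2\hat C$. Let $Q$ be the orthogonal projector onto
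\[
\mathcal K=\operatorname{span}\{\hat C^qP_lZ_0^*z\ :\ z\in\hy,\ 0\le l<3L,\ 0\le q<L\}.
\]
Since $\rank Z_0\le s$, we have $\dim\mathcal K\le3sL^2$. The space $\mathcal K$ is a direct sum of subspaces of the ranges of the $P_l$, so $Q$ commutes with $C_\sharp$.

These objects depend on the sample only through the inputs. We apply Lemma~\ref{lem:noise} to $T=I$, $T=C_\sharp^{-1/2}Q$ and $T=\hat C^{(p-1)/2}$. With probability at least $1-\delta/(2s)$,
\begin{equation}\label{eq:event}
\nor N_\hs\le\frac\tau{\sqrt n},\qquad
\nor{NC_\sharp^{-1/2}Q}_\hs\le\tau L\sqrt{\frac{3s}n},\qquad
\nu^2:=\nor{N\hat C^{(p-1)/2}}_\hs^2\le\frac{\tau^2\tr\hat C^p}n .
\end{equation}
The rest of the proof is deterministic. For $\lambda\ge\lambda_0$, the first two bounds are at most $\lambda/10$ and $\sqrt3\lambda/10$ respectively.

\para{STEP 2: a direction without signal} Suppose that $\sigma_{i+s}>0$. Choose a unit vector $u\in\operatorname{span}\{u_i,\dots,u_{i+s}\}$ with $Z_0^*u=0$, and set
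\[
h=\hat G^*u,\qquad A=\nor{\hat C^{1/2}h},\qquad t=\frac{\scal u{\Omega u}}\lambda\ge\frac{\sigma_{i+s}}\lambda,\qquad w=\frac{\sigma_i}\lambda .
\]
By Lemma~\ref{lem:kkt}, $W^*u$ is a unit vector and $\scal{W^*u}h=\lambda t$. Moreover,
\[
N^*u=\hat Z^*u=\hat Ch+\lambda W^*u .
\]
Taking norms, and then the inner product with $h$, gives
\begin{equation}\label{eq:identity}
A\ge\nor{\hat Ch}\ge0.9\,\lambda,\qquad\qquad A^2+\lambda^2t=\scal u{Nh}.
\end{equation}

Let $F(c)=\Omega(c\Omega+\lambda)^{-1}$. Lemma~\ref{lem:kkt} gives $\hat Gf_m=F(c_m)\hat Zf_m$. Hence $h=h_0+h_1$, where
\[
h_0=\sum_m\scal{F(c_m)u}{Z_0f_m}f_m,\qquad h_1=\sum_m\scal{F(c_m)u}{Nf_m}f_m .
\]
We bound the three terms of $Nh=NQh+N(I-Q)h_0+N(I-Q)h_1$. For the first, Eq.~\eqref{eq:event} gives
\begin{equation}\label{eq:term1}
\nor{NQh}\le\nor{NC_\sharp^{-1/2}Q}_\hs\,\nor{C_\sharp^{1/2}h}\le\frac{\sqrt6}{10}\lambda A\le\frac{\lambda A}4 .
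\end{equation}

\para{STEP 3: $h_0$ is close to $\mathcal K$} We approximate $F$ by a polynomial on each dyadic interval. This is an elementary version of the low-rank approximation of Cauchy matrices; see \citet{beckermann2017} for that topic.

Let $\bar c_l=3\cdot2^{-l-2}$ be the midpoint of the $l$-th interval. For $c$ in that interval we have $\nor{(\bar c_l-c)F(\bar c_l)}_\op\le1/3$ and
\[
F(c)=\sum_{q=0}^{L-1}(\bar c_l-c)^qF(\bar c_l)^{q+1}+F(c)\big((\bar c_l-c)F(\bar c_l)\big)^L .
\]
For $l<3L$, the polynomial part contributes to $h_0$ the vector $\sum_{q<L}(\bar c_l-\hat C)^qP_lZ_0^*F(\bar c_l)^{q+1}u$, which belongs to $\mathcal K$. By Lemma~\ref{lem:norm}, $\nor{F(c)}_\op\le\sigma_1/\lambda\le1/(2\lambda^2)\le n/2$. With $P=\sum_{l\ge3L}P_l$, it follows that
\[
\nor{(I-Q)h_0}^2\le\frac{n^2}4\Big(9^{-L}\nor{Z_0}_\hs^2+\nor{Z_0P}_\hs^2\Big).
\]

We can write $Z_0=\Psi\Phi$, where $\Psi:\R^n\to\hy$ has columns $g_*(x_i)/\sqrt n$ and $\Phi^*\Phi=\hat C$. Since $\nor\Psi_\hs\le1$, we get $\nor{Z_0}_\hs\le1$ and $\nor{Z_0P}_\hs^2\le\nor{\hat CP}_\op\le8^{-L}\le n^{-3}$. Thus $\nor{(I-Q)h_0}\le n^{-1/2}$, and
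\begin{equation}\label{eq:term2}
\nor{N(I-Q)h_0}\le\tau/n\le\lambda^2/100 .
\end{equation}

\para{STEP 4: the term quadratic in the noise} The vector $u$ involves only singular values $\sigma_j\le\lambda w$. Hence, for $c>0$,
\[
\nor{F(c)u}^2\le\sum_{j=i}^{i+s}\scal u{u_j}^2\,\frac{\sigma_j}\lambda\,\frac{\sigma_j}{c\sigma_j+\lambda}\le\frac t{c+1/w}\le t\,c^{2p-2}w^\beta .
\]
The last step uses $c+1/w\ge c^{1-\beta}w^{-\beta}$. Therefore
\[
\nor{\hat C^{(1-p)/2}h_1}^2\le tw^\beta\sum_mc_m^{p-1}\nor{Nf_m}^2=tw^\beta\nu^2 .
\]
Since $Q$ commutes with $C_\sharp$ and $0\le(1-p)/2\le1/4$,
\begin{equation}\label{eq:term3}
\nor{N(I-Q)h_1}\le\nu\nor{C_\sharp^{(1-p)/2}(I-Q)h_1}\le\nu\nor{C_\sharp^{(1-p)/2}h_1}\le2^{1/4}\nu^2\sqrt{tw^\beta}.
\end{equation}

\para{FINAL STEP} Insert Eqs.~\eqref{eq:term1}--\eqref{eq:term3} into Eq.~\eqref{eq:identity}. Since $A\ge0.9\lambda$, we have $A^2-\lambda A/4-\lambda^2/100\ge\lambda^2/2$. Hence $\lambda^2(t+\frac12)\le2^{1/4}\nu^2\sqrt{tw^\beta}$. Squaring and dividing by $\lambda^4t$ gives
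\[
1+t\le\frac{(t+1/2)^2}t\le\sqrt2\,\frac{\nu^4}{\lambda^4}\,w^\beta .
\]
The bound on $\nu$ in Eq.~\eqref{eq:event} now yields Eq.~\eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:upper}]
Lemma~\ref{lem:norm} gives $\sigma_1\le\lambda B_1$. Suppose that $\sigma_{1+s(l-1)}\le\lambda B_l$. By Thm.~\ref{thm:gap}, either $\sigma_{1+sl}=0$ or $0<\sigma_{1+sl}\le\lambda(B_{l+1}-1)$. Both claims follow by induction.
\end{proof}

\section{The Lower Bound}\label{app:lower}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
We construct a problem with a target of rank one on which $\hat G$ has rank $k$. At the end we take $s$ copies of it.

Since $\lambda\ge\lambda_0$ and $D=1$, we have $\eta<1$. If some $B_l$ with $l\le k$ were less than one, then $B_k$ would be too. It follows that
\[
n\ge\lambda^{-2}\ge B_1\ge\dots\ge B_k\ge M^{18k}.
\]
Set $b_l=M^{-16l}B_l$, so that $b_k\ge M^2$. For $l<k$, set
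\[
d_l=\lfloor B_l^p/M^5\rfloor\ge M^4,\qquad \varepsilon_l=\sqrt{b_{l+1}/b_l}\le M^{-8}.
\]
The definition of $M$ implies $M\ge\sqrt2\tau^2$, so Eq.~\eqref{eq:recursion} also gives
\begin{equation}\label{eq:eps}
\varepsilon_l=M^{-8}\sqrt\eta\,B_l^{p-1}\le\frac{B_l^{p-1}}{M^7\,n\lambda^2}.
\end{equation}

\para{STEP 1: the distribution} There are three kinds of inputs.
\begin{itemize}
\item For each $l\le k$ there is a \emph{signal point}, with probability $1/M$ and feature $\sqrt{M/b_l}\,f_l$.
\item For each $l<k$ there is a \emph{cloud} $\mathcal X_l$ of $d_l$ points. Each $x\in\mathcal X_l$ has probability $1/(Md_l)$ and feature $\sqrt{Md_l/B_l}\,f_x$.
\item The remaining mass, which is at least $1-2k/M\ge1-1/s$, is on a \emph{null point} with feature $0$.
\end{itemize}
The vectors $f_l$ and $f_x$ form an orthonormal basis of $\hx$, whose dimension is at most $2kB_1/M^5\le B_1/s$. All features have norm at most one. The covariance $C$ is diagonal, with eigenvalue $1/b_l$ at $f_l$ and eigenvalue $1/B_l$ on the $l$-th cloud. Hence
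\[
\tr C^p\le\sum_{l\le k}b_l^{-1/2}+\sum_{l<k}d_lB_l^{-p}\le\frac{2k}M\le\frac1{2s}.
\]

Let $\hy=\R^k$, with standard basis $e_1,\dots,e_k$, and let $e=k^{-1/2}\sum_me_m$. Define
\[
z=\sum_{l\le k}z_lf_l,\qquad z_l=5\lambda\sqrt{b_1b_l},\qquad G_*=e\otimes z .
\]
If $R<\infty$, then $\nor{G_*}_*\le10\lambda b_1\le20R/M^{16}\le R/s$.

The labels are $\pm e_1,\dots,\pm e_k$, with $\psi(y)=y$ and
\[
\PP(y=\pm e_m\mid x)=\frac12\Big(\pi_m\pm\frac{\scal z{\phi(x)}}{\sqrt k}\Big),\qquad \pi_m=\frac{2m}{k(k+1)} .
\]
These are probabilities, because $|\scal z{\phi(x)}|\le5\lambda\sqrt{Mb_1}\le5M^{-7}\le\pi_1$. We have $\EE[y\mid x]=G_*\phi(x)$ and
\[
\EE[yy^\top\mid x]=\Gamma:=\operatorname{diag}(\pi_1,\dots,\pi_k).
\]
Distinct diagonal entries of $\Gamma$ differ by at least $k^{-2}$.

\para{STEP 2: the event} The operator $\hat C$ is diagonal in the same basis. Call its eigenvalues $\hat c_l$ and $\hat c_x$. For $l<k$, define
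\[
\Gamma_l=\frac{nB_l}{d_l}\sum_{x\in\mathcal X_l}(\hat Zf_x)(\hat Zf_x)^\top=\frac Mn\sum_{i,i'=1}^ny_iy_{i'}^\top\,\mathbf 1\{x_i=x_{i'}\in\mathcal X_l\}.
\]
We claim that, with probability at least $1-\delta/s$, all of the following hold.
\begin{itemize}
\item[(a)] Each diagonal entry of $\hat C$ is within a factor $1\pm1/M$ of the corresponding entry of $C$.
\item[(b)] $\nor{Nf_l}\le\lambda\sqrt{b_k/b_l}\le\lambda$ for all $l\le k$.
\item[(c)] $\nor{\Gamma_l-\Gamma}_\hs\le1/M$ for all $l<k$.
\item[(d)] $\nor N_\hs\le\lambda/10$, and $\sigma_l\le\lambda B_l$ for all $l\le k$.
\end{itemize}

For (a), there are at most $n$ non-null points, and each has expected count $\mu\ge M^4n/B_1\ge M^4n\lambda^2\ge100M^4L^2$. By the Chernoff bound, a count deviates from $\mu$ by more than $\mu/M$ with probability at most $2e^{-\mu/(3M^2)}$. So (a) fails with probability at most $2ne^{-33M^2L^2}\le1/M$.

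For (b), we have $\EE\nor{Nf_l}^2\le1/(nb_l)$ and $n\lambda^2b_k\ge M^2$. By Markov's inequality, (b) fails with probability at most $k/M^2$.

For (c), the terms of $\Gamma_l$ with $i=i'$ have total mean $\Gamma$ and variance at most $M/n$. Given the inputs, the labels in a cloud are independent and centered. A term with $i\ne i'$ is therefore centered and uncorrelated with every term other than itself and its transpose. Since $\PP(x_i=x_{i'}\in\mathcal X_l)=1/(M^2d_l)$, we obtain
\[
\EE\nor{\Gamma_l-\Gamma}_\hs^2\le M/n+2/d_l\le3/M^4 .
\]
So (c) fails with probability at most $3k/M^2$. The three failure probabilities sum to at most $2/M\le\delta/(2s)$.

For (d), note that (a) implies $\tr\hat C^p\le1$. Apply Thm.~\ref{thm:gap} and Cor.~\ref{cor:upper} with $(1,\delta/s)$ in place of $(s,\delta)$. This leaves $\tau$ unchanged and does not increase $\lambda_0$. It adds at most $\delta/(2s)$ to the failure probability, which proves the claim.

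From now on we assume (a)--(d), and we prove by induction that
\begin{equation}\label{eq:induction}
\sigma_l\ge\lambda b_l\qquad\text{for }l=1,\dots,k .
\end{equation}

\para{STEP 3: the signal points} For $q\le k$ we have $1/(2b_q)\le\hat c_q\le2/b_q$, and Lemma~\ref{lem:kkt} gives
\begin{equation}\label{eq:column}
(\hat c_q\Omega+\lambda)Wf_q=\hat c_qz_q\,e+Nf_q,\qquad\nor{Wf_q}\le1 .
\end{equation}
Taking norms for $q=1$ gives $\hat c_1z_1\le\hat c_1\sigma_1+2\lambda$. Hence $\sigma_1\ge z_1-4\lambda b_1=\lambda b_1$, which is the base case.

Now let $1\le j<k$. Suppose that Eq.~\eqref{eq:induction} holds for all $l\le j$, but that $\sigma_{j+1}<\lambda b_{j+1}$. Complete the left singular vectors to an orthonormal eigenbasis $u_1,\dots,u_k$ of $\Omega$. Fix $l\le j<l'$, so that
\[
\sigma_l\ge\lambda b_l,\qquad\sigma_{l'}<\lambda b_{l+1}.
\]
By Eq.~\eqref{eq:column} and (b), we have $|\scal{u_m}e|\le(\sigma_m+4\lambda b_q)/z_q$ for all $m,q\le k$. The choices $(m,q)=(l,l)$ and $(m,q)=(l',l+1)$ give
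\begin{equation}\label{eq:overlap}
|\scal{u_l}e|\le\frac{5\sigma_l}{z_l},\qquad\qquad|\scal{u_{l'}}e|\le\sqrt{\frac{b_{l+1}}{b_1}} .
\end{equation}
We insert these bounds back into Eq.~\eqref{eq:column}. For $q>l$,
\[
|\scal{u_l}{Wf_q}|\le\frac{z_q|\scal{u_l}e|}{\sigma_l}+\frac\lambda{\hat c_q\sigma_l}\le5\sqrt{\frac{b_q}{b_l}}+\frac{2b_q}{b_l}\le7\varepsilon_l .
\]
For $q\le l$,
\[
|\scal{u_{l'}}{Wf_q}|\le\frac{\hat c_qz_q|\scal{u_{l'}}e|+\nor{Nf_q}}\lambda\le10\sqrt{\frac{b_{l+1}}{b_q}}+\sqrt{\frac{b_k}{b_q}}\le11\varepsilon_l .
\]
Since $W$ is a contraction, we conclude that
\begin{equation}\label{eq:signal}
\Big|\sum_{q\le k}\scal{u_l}{Wf_q}\scal{u_{l'}}{Wf_q}\Big|\le11k\varepsilon_l .
\end{equation}

\para{STEP 4: the clouds} Keep $l$ and $l'$ fixed. For $q<k$, Lemma~\ref{lem:kkt} gives
\[
T_q:=\sum_{x\in\mathcal X_q}\scal{u_l}{Wf_x}\scal{u_{l'}}{Wf_x}
=\sum_{x\in\mathcal X_q}\frac{\scal{u_l}{\hat Zf_x}\scal{u_{l'}}{\hat Zf_x}}{(\hat c_x\sigma_l+\lambda)(\hat c_x\sigma_{l'}+\lambda)} .
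\]
Define the positive numbers
\[
\omega_q=\frac{d_q}{nB_q\,(\sigma_l/B_q+\lambda)(\sigma_{l'}/B_q+\lambda)},\qquad\omega=\sum_{q<k}\omega_q .
\]
By (a), each reciprocal denominator in $T_q$ is within a factor $1\pm3/M$ of its value at $\hat c_x=1/B_q$. The Cauchy--Schwarz inequality then gives
\[
|T_q-\omega_q\scal{u_l}{\Gamma_qu_{l'}}|\le3\omega_q\nor{\Gamma_q}_\op/M .
\]
Together with (c), this yields $|T_q-\omega_q\scal{u_l}{\Gamma u_{l'}}|\le5\omega_q/M$.

By (d) we have $\sigma_{l'}\le\sigma_l\le\lambda B_l$. Using Eq.~\eqref{eq:eps},
\[
\omega\ge\omega_l\ge\frac{d_l}{4n\lambda^2B_l}\ge\frac{B_l^{p-1}}{8M^5n\lambda^2}\ge\frac{M^2\varepsilon_l}8 .
\]
Since $\sigma_l>0$, Lemma~\ref{lem:kkt} gives $WW^*u_l=u_l$, and so $\scal{W^*u_l}{W^*u_{l'}}=0$. Expanding this inner product in the basis of $\hx$ shows that $\sum_qT_q$ is the negative of the sum in Eq.~\eqref{eq:signal}. Therefore
\begin{equation}\label{eq:invariant}
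|\scal{u_l}{\Gamma u_{l'}}|\le\frac5M+\frac{88k}{M^2}\le\frac6M\qquad\text{for all }l\le j<l' .
\end{equation}

\para{STEP 5: the contradiction} Let $\Pi$ project onto $\operatorname{span}\{u_1,\dots,u_j\}$. By Eq.~\eqref{eq:invariant},
\[
\nor{\Gamma\Pi-\Pi\Gamma}_\hs\le\frac{6\sqrt{2j(k-j)}}M\le\frac{5k}M .
\]
In the standard basis, the $(m,m')$ entry of this commutator is $(\pi_m-\pi_{m'})\Pi_{mm'}$. The off-diagonal part of $\Pi$ therefore has Hilbert--Schmidt norm at most $5k^3/M$. All coordinates of $e$ equal $k^{-1/2}$, so
\[
\scal e{\Pi e}\le\frac{\tr\Pi}k+\frac{5k^3}M\le1-\frac1{2k}.
\]
On the other hand, Eq.~\eqref{eq:overlap} gives
\[
1-\scal e{\Pi e}=\sum_{l'>j}\scal{u_{l'}}e^2\le kM^{-16}<\frac1{2k}.
\]
This contradiction proves Eq.~\eqref{eq:induction}. Hence $\rank\hat G=k$. Also, $Z_0$ has rank one, so by (d) the second singular value of $\hat Z$ is at most $\lambda/10$.

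\para{FINAL STEP} Take $s$ copies of the non-null inputs, with unchanged probabilities. Give the copies mutually orthogonal feature spaces and mutually orthogonal label spaces. Put the remaining mass on a null point with centered labels. By Step 1, the resulting problem belongs to $\mathcal P(s,p,R)$ and has $\dim\hx\le B_1$.

The operators $\hat C$ and $\hat Z$ are now block diagonal, and each pair of blocks has the same law as in the problem above. The direct sum of the blockwise solutions satisfies the conditions of Lemma~\ref{lem:kkt}, so it equals $\hat G$. A union bound over the $s$ blocks completes the proof.
\end{proof}

\section{The Worst-Case Rank}\label{app:worst}

By Lemma~\ref{lem:trace} and Markov's inequality, $\tr\hat C^p\le2/\delta$ with probability at least $1-\delta/2$. For $\lambda\ge\lambda_0$, Cor.~\ref{cor:upper} and Thm.~\ref{thm:lower} therefore give two criteria.
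\begin{itemize}
\item[(U)] If $B_{j+1}\le1$ with $D=2/\delta$, then $r_n(\lambda)\le sj$.
\item[(L)] If $B_k\ge\lceil100sk^4/\delta\rceil^{18k}$ with $D=1$, then $r_n(\lambda)\ge sk$.
\end{itemize}
In (L) we used $1-\delta>\delta$. Solving the recursion in Eq.~\eqref{eq:recursion} gives, for $j\ge1$,
\begin{equation}\label{eq:solved}
\log B_{j+1}=\beta^j\log B_1-(1+\beta+\dots+\beta^{j-1})\log(1/\eta).
\end{equation}

\begin{proof}[Proof of Thm.~\ref{thm:steps}]
Eq.~\eqref{eq:solved} reads $B_{j+1}=(\eta^{S_j}B_1)^{\beta^j}$, which is decreasing in $\lambda$. For small $\lambda$, the quantity $B_1$ is a constant multiple of $\lambda^{-\theta}$. For either value of $D$, the product $\eta^{S_j}B_1$ is then a constant multiple of
\[
(n\lambda^2)^{-2S_j}\lambda^{-\theta}=(n^{a_j}\lambda)^{-(4S_j+\theta)} .
\]
Since $a_j<1/2$, we have $\lambda_0=o(n^{-a_j})$. Thus (U) applies when $n^{a_j}\lambda$ is above a large constant. Likewise, (L) applies with $k=j+1$ when $\lambda\ge\lambda_0$ and $n^{a_j}\lambda$ is below a small constant.

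The last claim follows for $j\ge2$ by combining these bounds. For $j=1$ we also use (L) with $k=1$, which applies because $B_1\to\infty$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:near}]
For large $n$ we have $\lambda\ge\lambda_0$ and $\log B_1\asymp\log n$. For either value of $D$, we also have $\log(1/\eta)=(4\gamma+o(1))\log\log n$.

If $p=1/2$, then $B_2=\eta\le1$ for large $n$. The claim follows from (U) with $j=1$ and (L) with $k=1$.

Let $1/2<p<1$. For $j=\lceil\log\log B_1/\log(1/\beta)\rceil$, Eq.~\eqref{eq:solved} gives $\log B_{j+1}\le1-\log(1/\eta)\le0$, so (U) applies. Conversely, fix $\epsilon\in(0,1)$ and let $k=\lfloor(1-\epsilon)\log\log n/\log(1/\beta)\rfloor$. Then
\[
\log B_k\ge\beta^{k-1}\log B_1-\frac{\log(1/\eta)}{1-\beta}\gtrsim(\log n)^\epsilon .
\]
Since $18k\log\lceil100sk^4/\delta\rceil=O((\log\log n)^2)$, criterion (L) applies for large $n$.

Finally, let $p=1$, so that $\log B_k=\log B_1-(k-1)\log(1/\eta)$. Criterion (U) applies with $j=\lceil\log B_1/\log(1/\eta)\rceil=O(\log n/\log\log n)$. For $k\le\log n$ we have
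\[
(k-1)\log(1/\eta)+18k\log\lceil100sk^4/\delta\rceil=O(k\log\log n).
\]
Hence (L) applies with $k=\lfloor\mathsf c\log n/\log\log n\rfloor$ for a small constant $\mathsf c>0$.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

The first lemma is the usual optimality condition \citep[see][]{bach2008}. It expresses $\hat G$ as a ridge solution for a learned metric, a point of view due to \citet{argyriou2008}.

\begin{lemma}\label{lem:kkt}
An operator $\hat G$, with singular triples $(\sigma_j,u_j,v_j)$ and $\sigma_j>0$, solves Eq.~\eqref{eq:estimator} if and only if $W=\lambda^{-1}(\hat Z-\hat G\hat C)$ satisfies
\[
\nor W_\op\le1,\qquad Wv_j=u_j,\qquad W^*u_j=v_j\qquad\text{for all }j .
\]
In that case $\hat G=\Omega W$, and $\hat Cf=cf$ implies $(c\Omega+\lambda)Wf=\hat Zf$.
\end{lemma}

\begin{proof}
The gradient of the empirical risk is $2(\hat G\hat C-\hat Z)$, and the displayed conditions describe the subdifferential of the trace norm at $\hat G$ \citep{watson1992}. They give $\Omega W=\sum_j\sigma_ju_j\otimes W^*u_j=\hat G$. The last claim follows by applying $\hat Z=\Omega W\hat C+\lambda W$ to $f$.
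\end{proof}

\begin{lemma}\label{lem:norm}
Under Asm.~\ref{asm:rank}, we have $\nor{\hat G}_*\le1/(2\lambda)$. Suppose also that Asm.~\ref{asm:radius} holds with $R<\infty$ and that $\nor N_\op\le\lambda/10$. Then
\[
\nor{\hat G}_*\le2R,\qquad\rank\Pi_\lambda\le s,\qquad\nor{(\Pi_\lambda\hat G-G_*)\hat C^{1/2}}_\hs^2\le3\lambda R .
\]
\end{lemma}

\begin{proof}
The first bound follows by comparing with $G=0$. Next, $(G_*-\hat G)\hat C=\lambda W-N$ and $\scal W{\hat G}_\hs=\nor{\hat G}_*$. Hence
\[
0\le\nor{(G_*-\hat G)\hat C^{1/2}}_\hs^2=\scal{\lambda W-N}{G_*-\hat G}_\hs\le1.1\lambda R-0.9\lambda\nor{\hat G}_* ,
\]
which gives $\nor{\hat G}_*\le2R$.

The $(s+1)$-th singular value of $\hat Z$ is at most $\nor N_\op<\lambda$, so $\rank\Pi_\lambda\le s$. Finally,
\[
\nor{(I-\Pi_\lambda)G_*\hat C^{1/2}}_\hs^2=\scal{(I-\Pi_\lambda)(\hat Z-N)}{G_*}_\hs\le1.1\lambda R .
\]
The last claim follows from the two displays and Pythagoras' theorem.
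\end{proof}

\begin{lemma}\label{lem:noise}
Let Asm.~\ref{asm:rank} hold, and let the operator $T$ depend only on $x_1,\dots,x_n$. With probability at least $1-\delta/(6s)$,
\[
\nor{NT}_\hs\le\tau\sqrt{\tr(T^*\hat CT)/n}.
\]
\end{lemma}

\begin{proof}
Condition on the inputs and let $v=\tr(T^*\hat CT)/n$. The operator
\[
NT=\frac1n\sum_{i=1}^n(\psi(y_i)-g_*(x_i))\otimes T^*\phi(x_i)
\]
is a sum of independent centered terms, so $\EE\nor{NT}_\hs^2\le v$. Changing $y_i$ changes $\nor{NT}_\hs$ by at most $2\nor{T^*\phi(x_i)}/n$, and the squares of these bounds sum to $4v$. The bounded differences inequality \citep{mcdiarmid1989} gives
\[
\PP\big(\nor{NT}_\hs>\tau\sqrt v\big)\le e^{-(\tau-1)^2/2}=\frac\delta{6s}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:trace}
For $0<p\le1$, we have $\EE\tr\hat C^p\le\tr C^p$.
\end{lemma}

\begin{proof}
For a fixed unit vector $f$, two applications of Jensen's inequality give
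\[
\EE\scal f{\hat C^pf}\le\EE\scal f{\hat Cf}^p\le\scal f{Cf}^p .
\]
Summing over an orthonormal eigenbasis of $C$ proves the claim.
\end{proof}

\end{document}
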